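\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\eps}{\varepsilon}

\title{Deep Function Machines without Compactness:\\ Two Layers Are Universal Exactly on Subspaces of $c_0$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Universal approximation theorems for nonlinear operators either restrict the inputs to a compact set or discount the error outside one. We show that deep function machines, whose hidden layers are functions, can avoid both concessions. With ReLU or sigmoidal activations, a single two layer machine approximates a continuous operator uniformly over all H\"older functions, with no bound on their amplitude, exponent or constant. We then determine how far two layers reach. For monotone activations of this kind, they approximate every uniformly continuous operator on a separable Banach space if and only if the space is isomorphic to a subspace of $c_0$. On every other space they already fail for one explicit Lipschitz functional on the unit ball. Finally, three layers approximate every continuous operator uniformly on every separable Banach space. In particular, the least universal depth on $L^p$, $1\le p<\infty$, and on $C[0,1]$ is exactly three.
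\end{abstract}

\section{Introduction}

Neural networks are now routinely used to learn maps between function spaces, and many such architectures are known to be universal on compact sets of inputs \citep{chen,kovachki}. Compactness allows the input to be replaced by finitely many measurements, after which the finite dimensional theory applies. It also hides the geometry of the input space, since the same theorem holds in every Banach space. The deep function machines (DFMs) of \citet{guss} have a continuum of neurons in each hidden layer, so they need not pass through finitely many measurements. In this paper we ask what that freedom is worth.

\textbf{The Problem with Compactness.} Many natural classes of signals are not compact. Amplitude may be unbounded, smoothness may vary between signals, and a recording may last arbitrarily long. The main theorem of \citet{guss} is itself stated on a noncompact class. It asserts that two integral layers uniformly approximate every uniformly continuous operator
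\[
K:\Lip_\lambda(E_1)\to\Lip_\kappa(E_3),
\]
where $E_1,E_3$ are bounded intervals and $\Lip_\lambda$ denotes the $\lambda$-Lipschitz functions with the $L^1$ distance. The proof treats the set of sampled inputs as compact and builds a network of finite width. But $\Lip_\lambda$ contains all constants, and no finite ReLU or sigmoidal network approximates $f\mapsto\sin\int f$ on it. That argument, like the later uniform theorems, reaches only the bounded subsets of $\Lip_\lambda$.

\textbf{Our Contribution.} First, we prove the noncompact statement in a stronger form. One two layer machine works on any increasing union of compact convex sets, hence for all $\lambda$ at once. Continuity replaces uniform continuity, and the kernels are functions rather than Dirac masses (Theorem~\ref{thm:exh} and Corollary~\ref{cor:holder}). We then treat domains that are not even $\sigma$-compact (Theorem~\ref{thm:null}). Our main result identifies the Banach spaces on which two layers are universal as the subspaces of $c_0$, the space of sequences tending to zero (Theorem~\ref{thm:main}). Lastly, one more layer removes every restriction on the domain except separability (Theorem~\ref{thm:three}). All of these are density theorems for machines of infinite width, and we make no claim about efficiency.

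\section{Background}

Throughout, $X$ and $Y$ are real Banach spaces, $X$ is separable, and the activation $g:\R\to\R$ is continuous. We write $t_+=\max(t,0)$. The machine in the theorem of \citet{guss} consists of two integral, or $\mathfrak o$-operational, layers:
\begin{equation}\label{eq:skeleton}
\D:\ \boxed{L^1(E_1)}\xrightarrow{\ \mathfrak o\ }\boxed{L^1(E_2)}\xrightarrow{\ \mathfrak o\ }\boxed{L^1(E_3)}.
\end{equation}
The operations of a DFM are affine, so we display the bias. As in the proof of that theorem, no activation is applied at the output. Thus
\[
\D[f](x)=\int_{E_2}\omega_2(v,x)\,g\Big(\int_{E_1}\omega_1(u,v)f(u)\,du+b_v\Big)\,dv .
\]
The following definition extends this formula to general input and output spaces.

\begin{definition}[Two Layer Machines]\label{def:two}
A two layer machine on $\F\subset X$ with values in $Y$ is a map
\[
\D[f]=\int_{E_2}a_v\,g(w_v(f)+b_v)\,dv,\qquad a_v\in Y,\quad w_v\in X^*,\quad b_v\in\R .
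\]
Here $E_2$ is an interval, $v\mapsto a_v$ is strongly measurable, and $v\mapsto b_v$ and all $v\mapsto w_v(f)$ are measurable. We require only that the integral exist, that is, that the \emph{mass}
\[
|\D|(f)=\int_{E_2}\|a_v\|\,|g(w_v(f)+b_v)|\,dv
\]
be finite for every $f\in\F$.
\end{definition}

Our impossibility results apply to this whole class. The machines we construct are series $\sum_j a_jg(w_j(f)+b_j)$ converging absolutely at each $f\in\F$. To realize such a series, take disjoint intervals $I_j\subset E_2=[0,1]$ so short that $\sum_j|I_j|(\|w_j\|+|b_j|)<\infty$. Put $(a_v,w_v,b_v)=(a_j/|I_j|,w_j,b_j)$ on $I_j$, and zero elsewhere. The first layer is then a bounded affine map into $L^1(E_2)$. Our activations grow at most linearly, so the hidden signal lies in $L^1(E_2)$, as in \eqref{eq:skeleton}. The second layer is an integral operator, generally unbounded, whose domain contains the hidden signal of every input in $\F$.

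\begin{definition}[Three Layer Machines]
A three layer machine on $\F$ is a series $\sum_j a_j\,g(S_j[f]+b_j)$, absolutely convergent at each $f\in\F$, in which every $S_j$ is a real valued two layer machine on $\F$.
\end{definition}

Placing the hidden layers of the $S_j$ side by side turns this into a DFM with three $\mathfrak o$-operational layers. In our count, two layers means one hidden layer and three layers means two.

\section{Deep Function Machines on Noncompact Domains}

\subsection{One-Sided Layers}

We begin with two obstructions. The first shows that unbounded kernels cannot be avoided. The second shows that being nonpolynomial is no longer enough for an activation.

\begin{proposition}[Obstructions]\label{prop:obs}
Let $X=Y=L^1[0,1]$ and let $K[f]$ be the constant function $\sin\int_0^1f$. A two layer machine on $\Lip_\lambda[0,1]$ has $\sup_f\|\D[f]-K[f]\|\ge1$ in each of the following cases.
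\begin{enumerate}
\item[(i)] $g(t)=t_+$ and $\int\|a_v\|\|w_v\|\,dv<\infty$; or $g$ has finite limits at $\pm\infty$ and $\int\|a_v\|\,dv<\infty$.
\item[(ii)] $g=\tanh$, with no further condition on the weights.
\end{enumerate}
\end{proposition}

What is needed is a neuron that can stay nearly silent on a half space.

\begin{definition}[One-Sided Activations]
A continuous $g$ is \emph{one-sided} if, for $k=0$ or for $k=1$,
\[
\lim_{t\to-\infty}g(t)/t^k=0\qquad\text{and}\qquad\lim_{t\to+\infty}g(t)/t^k=1 .
\]
\end{definition}

These are the sigmoidal functions of orders $0$ and $1$ of \citet{mm}. They include the continuous sigmoids of \citet{cybenko}, whose theorem is used by \citet{guss}, and also ReLU, softplus, ELU, GELU and SiLU. The function $(1+\tanh)/2$ is one-sided although $\tanh$ is not. The difference matters because a constant cannot always be subtracted from infinitely many neurons.

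\subsection{Related Work and a Comparison of Universality Theorems}

Uniform approximation of operators on compact sets goes back to \citet{chen}; for functionals see also \citet{stinch}. Later versions cover neural operators \citep{kovachki} and very general input spaces \citep{ismailov}, and \citet{ls} give lower bounds on the size required. Integral networks on infinite dimensional spaces are studied by \citet{korolev} and \citet{sonoda}. Their coefficient measures are finite, and the universality theorem of the latter is again on compact sets.

There are two established ways to cover a whole space. One averages the error against an input law \citep{lmk,galimberti}. The other divides the error by a weight with compact sublevel sets, possibly for a weaker topology \citep{cst,st}. Neither bounds the worst case error.

The closest work on unweighted uniform approximation is that of \citet{vannuland}. He shows that finite networks with one hidden layer approximate all of $C_0(\R^n)$ uniformly on $\R^n$. He also describes uniform closures of finite networks and separates one hidden layer from two. These closures omit functions as simple as $\sin t$. In infinite dimensions, \citet{swz} point out that architectures with a finite linear encoder cannot in general approximate even the identity on a noncompact set. Table~\ref{tab} summarizes the comparison.

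\begin{table}[h]
\centering\small
\caption{Universality theorems. The first four rows use finite width, and the last three use infinite width.}\label{tab}
\begin{tabular}{llll}
\toprule
Domain & Targets & Error & Source\\
\midrule
compact set & continuous & uniform & \citet{chen}\\
whole space & integrable & averaged & \citet{lmk}\\
weighted space & controlled growth & weighted & \citet{cst}\\
$\R^n$ & $C_0(\R^n)$ and related algebras & uniform & \citet{vannuland}\\
\midrule
all H\"older functions & continuous & uniform, two layers & Corollary~\ref{cor:holder}\\
subspace of $c_0$ & uniformly continuous & uniform, two layers & Theorem~\ref{thm:main}\\
any separable space & continuous & uniform, three layers & Theorem~\ref{thm:three}\\
\bottomrule
\end{tabular}
\end{table}

Our proofs borrow several classical ideas. Successive correction along an exhaustion is the method of \citet{carleman}. Lemma~\ref{lem:runge} is a dual form of the support theorem for the Radon transform \citep{helgason}, and we prove it by differentiating in the hyperplane, in the spirit of \citet{strichartz}. Functions depending locally on finitely many coordinates are a standard tool on $c_0$; see \citet{hajek}. Lemma~\ref{lem:split} is a splitting of the type found by \citet{bl}. Subspaces of $c_0$ were characterized by their asymptotic geometry in \citet{gkl} and \citet{kalton}, and our final embedding is a blocking argument in that tradition. To our knowledge, the connection between $c_0$ and network depth is new.

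\subsection{Approximation Theory without Compactness}

We state the results in order of increasing size of the domain. The proofs are in the appendix.

\begin{theorem}[Exhaustion]\label{thm:exh}
Let $g$ be one-sided. Let $Q_1\subset Q_2\subset\cdots$ be compact convex subsets of $X$ with union $\F$, and let $K:\F\to Y$ be continuous on each $Q_n$. For every $\eps>0$ there is a two layer machine on $\F$ with
\[
\sup_{f\in\F}\|\D[f]-K[f]\|\le\eps .
\]
Its functionals may be taken from any linear subspace $W\subset X^*$ that separates points. If $K=0$ on $Q_1$, we may also require $|\D|\le\eps$ on $Q_1$.
\end{theorem}

\begin{corollary}[Nonlinear Operator Approximation]\label{cor:holder}
Let $g$ be one-sided and let $E_1,E_3$ be compact intervals. Let $\F$ be $\Lip_\lambda(E_1)$, or the set of all Lipschitz functions on $E_1$, or the set of all H\"older functions of all exponents. Let $Y$ be $L^1(E_3)$ or $C(E_3)$, and let $K:\F\to Y$ be continuous for the uniform norm on $\F$. For every $\eps>0$, some machine \eqref{eq:skeleton} satisfies $\|\D[f]-K[f]\|_Y\le\eps$ for all $f\in\F$. Each $\omega_1(\cdot,v)$ may be taken to be a polynomial.
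\end{corollary}

On $\Lip_\kappa(E_3)$, convergence in $L^1$ implies uniform convergence. The corollary therefore gives the statement of \citet{guss} for one-sided activations, even with the error measured in the uniform norm. Among closed convex domains, Theorem~\ref{thm:exh} is best possible.

\begin{proposition}[Continuous Targets]\label{prop:sharp}
Let $g$ be one-sided and nondecreasing, and let $\F\subset X$ be closed and convex. Two layer machines uniformly approximate every continuous $K:\F\to\R$ if and only if every closed bounded subset of $\F$ is compact.
\end{proposition}

For uniformly continuous targets one can go further. It suffices that the target be determined, up to $\eps$, by a sequence of measurements that tend to zero on each input. No common rate of decay is needed.

\begin{theorem}[Vanishing Measurements]\label{thm:null}
Let $g$ be one-sided, let $\F\subset X$ be any set, and let $\theta_1,\theta_2,\ldots\in X^*$ satisfy $\theta_i(f)\to0$ for each $f\in\F$. Let $\eps>0$, and suppose that $K:\F\to Y$ satisfies
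\[
\sup_i|\theta_i(f-f')|\le1\quad\Longrightarrow\quad\|K[f]-K[f']\|\le\eps .
\]
Then some two layer machine on $\F$ has $\sup_{f\in\F}\|\D[f]-K[f]\|\le2\eps$.
\end{theorem}

Our main theorem says that on a Banach space, or on its unit ball, two layers can be universal for no other reason.

\begin{theorem}[Characterization of Two Layer Universality]\label{thm:main}
Let $g$ be one-sided and nondecreasing. For a separable Banach space $X$ the following are equivalent.
\begin{enumerate}
\item[(a)] For every $\F\subset X$ and every Banach space $Y$, every uniformly continuous $K:\F\to Y$ is a uniform limit of two layer machines on $\F$.
\item[(b)] Some two layer machine on the closed unit ball of $X$ is everywhere within $1/8$ of $f\mapsto\min(1,32\|f\|)$.
\item[(c)] $X$ is linearly isomorphic to a closed subspace of $c_0$.
\end{enumerate}
The implication (c)$\Rightarrow$(a) holds for every one-sided $g$. The implication (b)$\Rightarrow$(c) holds for every continuous nondecreasing $g$.
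\end{theorem}

\begin{theorem}[Three Layer Approximation]\label{thm:three}
Let $g$ be one-sided, let $\F$ be any subset of a separable Banach space, and let $K:\F\to Y$ be continuous. For every $\eps>0$, some three layer machine on $\F$ has $\sup_{f\in\F}\|\D[f]-K[f]\|\le\eps$.
\end{theorem}

The constructions rest on one observation. A network that is already accurate on a compact convex set can be corrected outside that set by neurons that are nearly silent on it. For ReLU they are exactly silent, so each input activates only finitely many neurons of the machine in Theorem~\ref{thm:exh}.

The implication (b)$\Rightarrow$(c) takes the most work, because nothing is assumed about the size of the weights. We rewrite the machine as an integral over half spaces and show that it is almost additive along suitable sequences of small steps. The target in (b) saturates, so it cannot be additive over two successive walks that both travel far. Such walks must therefore stay short. This excludes a copy of $\ell^1$ and gives a uniform tail bound on the half spaces, from which we build the embedding.

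\section{Depth from Geometry}

Let $g$ be one-sided and nondecreasing. Call a depth \emph{universal} on $\F$ if machines of that depth uniformly approximate all uniformly continuous operators on $\F$. A single layer is affine. By Theorems~\ref{thm:main} and~\ref{thm:three}, the least universal depth on a nonzero separable Banach space is two if the space embeds in $c_0$, and three otherwise. The same holds on its unit ball.

\subsection{Classical Function Spaces}

Every infinite dimensional closed subspace of $c_0$ contains a copy of $c_0$, whereas $\ell^p$ for $1\le p<\infty$ contains none \citep[Section 2.a]{lt}. So a space that contains some such $\ell^p$ does not embed in $c_0$, and neither does an infinite dimensional reflexive space. The least universal depth is thus three on $L^p[0,1]$ for $1\le p<\infty$, on $C[0,1]$, and on every separable Hilbert space of infinite dimension.

For $0<\alpha<1$, the little H\"older space consists of the functions on $[0,1]$ whose modulus of continuity is $o(\delta^\alpha)$, with the $C^\alpha$ norm. It is isomorphic to $c_0$ \citep{ciesielski}, so two layers are universal on it.

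\subsection{Signals of Unbounded Duration}

Whether the theorem of \citet{guss} extends to $E_1=\R$ depends on the norm.

\begin{corollary}[The Real Line]
Let $\lambda>0$. Two layers are universal on $\Lip_\lambda(\R)\cap C_0(\R)$ with the uniform norm. For $1\le p<\infty$, they are not universal on $\Lip_\lambda(\R)\cap L^p(\R)$ with the $L^p$ norm.
\end{corollary}

\begin{proof}
Let $m_i(f)$ be the mean of $f$ over $[ih,(i+1)h]$. For $f,f'$ in the first class, $m_i(f)\to0$ as $|i|\to\infty$, and $\|f-f'\|_\infty\le2\lambda h+\sup_i|m_i(f-f')|$. Apply Theorem~\ref{thm:null} to the functionals $m_i/h$, with $h$ small.

For the second claim, let $\tau_i$ be the tent of slope $\lambda$ supported on $[i,i+1]$. The map $x\mapsto\sum_ix_i\tau_i$ is a multiple of an isometry from $\ell^p$ into $L^p(\R)$, and it sends the unit ball into $\Lip_\lambda(\R)$. A machine within $1/8$ of $\min(1,32\|f\|_p/\|\tau_0\|_p)$ would give condition (b) of Theorem~\ref{thm:main} for $\ell^p$, which does not embed in $c_0$.
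\end{proof}

\section{Conclusion}

Hidden layers that are functions make uniform approximation of operators possible without compactness. Two layers suffice on the classes considered by \citet{guss} and on far larger ones, and three suffice on every separable Banach space. For monotone one-sided activations, the choice between two and three is decided by whether the input space embeds in $c_0$.

\textbf{Future Work.} Our proof that $c_0$ is necessary uses monotonicity, and we do not know whether some nonmonotone activation makes two layers universal on Hilbert space. It also uses that each neuron reads a bounded linear functional, so on $L^p$ it does not cover layers with an added pointwise term. For uniformly continuous targets we have characterized spaces and balls, but not arbitrary closed convex domains.

\appendix
\section{Appendix: Theorems and Proofs}

A \emph{finite network} is a two layer machine with finitely many neurons. Throughout the appendix,
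\[
\psi(t)=\min\big(1,(t-1)_+\big).
\]

\subsection{Obstructions}

\begin{proof}[Proof of Proposition~\ref{prop:obs}]
Identify $c\in\R$ with a constant input and put $s_v=w_v(1)$. Then
\[
\D[c+\pi]-\D[c]=\int a_v\big[g(s_v(c+\pi)+b_v)-g(s_vc+b_v)\big]\,dv .
\]
In every case the bracket converges as $c\to\infty$. In case (i) it is bounded by $\pi|s_v|$ or by $2\sup|g|$, respectively. In case (ii) it is bounded, with an absolute constant $C$, by
\[
\min(2,\pi|s_v|)\le C\tanh(|s_v|/2)\le C\big(|\tanh b_v|+|\tanh(s_v+b_v)|\big).
\]
This is integrable against $\|a_v\|\,dv$ because the masses at the inputs $0$ and $1$ are finite. By dominated convergence, $\D[c+\pi]-\D[c]$ has a limit in $Y$. But $K[c+\pi]-K[c]=-2\sin c$ takes both values $\pm2$ for arbitrarily large $c$. If $e$ is the uniform error, the limit is within $2e$ of both values, so $e\ge1$.
\end{proof}

\subsection{Density on Unions of Compact Convex Sets}

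\begin{lemma}[Ramps]\label{lem:ramp}
Let $g$ be one-sided and $L,\eta>0$. There is a finite sum $G(t)=\sum_ic_ig(\alpha_it+\beta_i)$ such that, for $|t|\le L$,
\[
|G(t)-t_+|\le\eta\qquad\text{and}\qquad\sum_i|c_ig(\alpha_it+\beta_i)|\le t_++\eta .
\]
\end{lemma}

\begin{proof}
If $k=1$, then for each $\delta>0$ we have $|g(s)-s_+|\le\delta|s|+C_\delta$. So $G(t)=g(\alpha t)/\alpha$ works for large $\alpha$.

If $k=0$, let $H=\mathbf 1_{(0,\infty)}$, $h=L/N$ and $G(t)=h\sum_{i=1}^Ng(\alpha(t-ih))$. For $|t|\le L$ we have $0\le t_+-h\sum_iH(t-ih)\le h$. At most two indices satisfy $|t-ih|<h$, so
\[
h\sum_i|g(\alpha(t-ih))-H(t-ih)|\le2h(1+\sup|g|)+L\sup_{|s|\ge\alpha h}|g(s)-H(s)| .
\]
Both claims follow by taking first $N$ and then $\alpha$ large.
\end{proof}

\begin{lemma}[Silent Correction]\label{lem:runge}
Let $g$ be one-sided and let $W\subset X^*$ be a linear subspace separating points. Let $Q\subset Q'\subset X$ be compact, with $Q$ convex or empty. Let $R:Q'\to Y$ be continuous, with $\|R\|<\eps$ on $Q$. For every $\eta>0$ there is a finite network $\N$ with functionals in $W$ such that $\|R-\N\|<\eps$ on $Q'$ and $|\N|\le\eta$ on $Q$.
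\end{lemma}

\begin{proof}
Let $\mathcal A$ be the set of affine functions $A=w+b$ with $w\in W$ and $A\le0$ on $Q$. Let $Z$ be the closed linear span of $\{A_+:A\in\mathcal A\}$ in $C(Q')$. We claim that
\begin{equation}\label{eq:ideal}
A_+h\in Z\quad\text{whenever $A\in\mathcal A$, $A<0$ on $Q$, and $h\in C(Q')$.}
\end{equation}
Fix $m\ge1$ and $w_1,\dots,w_m\in W$. By compactness of $Q$, the function $A_t=A+\sum_it_iw_i$ belongs to $\mathcal A$ for $t$ near $0$ in $\R^m$. Hence
\[
(A_t)_+^{m+1}=m(m+1)\int_0^\infty(A_t-\tau)_+\,\tau^{m-1}\,d\tau\in Z,
\]
since the integrand is a continuous, compactly supported map from $[0,\infty)$ into $Z$. The function $s_+^{m+1}$ is of class $C^m$, so $t\mapsto(A_t)_+^{m+1}$ is a $C^m$ map into $C(Q')$. Its derivatives lie in the closed subspace $Z$. The derivative $\partial_{t_1}\cdots\partial_{t_m}$ at $0$ is $(m+1)!\,A_+w_1\cdots w_m$. Polynomials in elements of $W$ are dense in $C(Q')$ by the Stone--Weierstrass theorem, and \eqref{eq:ideal} follows.

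The set $Q$ is compact and convex in the Hausdorff locally convex topology $\sigma(X,W)$. For each $f\in Q'\setminus Q$, the Hahn--Banach theorem therefore gives $A^f\in\mathcal A$ with $A^f<0$ on $Q$ and $A^f(f)>0$. If $Q$ is empty, take $A^f=1$. The relatively open sets
\[
O_*=\{\|R\|<\eps\},\qquad O_f=\{A^f>0\}\cap\{\|R-R(f)\|<\eps\}
\]
cover $Q'$. Choose a finite subcover $O_*,O_{f_1},\dots,O_{f_J}$ and a partition of unity $\phi_*,\phi_1,\dots,\phi_J$ with supports inside these sets. Then $\|R-\sum_{j=1}^J\phi_jR(f_j)\|<\eps$ on $Q'$, with a uniform margin by compactness.

The quotient $\phi_j/A^{f_j}$, extended by zero, is continuous. So $\phi_j\in Z$ by \eqref{eq:ideal}. It follows that some finite sum $\sum_iy_i(A_i)_+$, with $y_i\in Y$ and $A_i\in\mathcal A$, is at uniform distance less than $\eps$ from $R$. Put $\N=\sum_iy_i\,G\circ A_i$, where $G$ comes from Lemma~\ref{lem:ramp} with accuracy $\eta'$ on an interval containing every $A_i(Q')$. On $Q$ we have $|\N|\le\eta'\sum_i\|y_i\|$. Both conclusions hold for small $\eta'$.
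\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exh}]
Put $Q_0=\emptyset$. We choose finite networks $\N_1,\N_2,\dots$ with
\[
\|K-\N_1-\dots-\N_n\|<\eps\ \text{ on }Q_n,\qquad|\N_n|\le2^{-n}\eps\ \text{ on }Q_{n-1}.
\]
Step $n$ is Lemma~\ref{lem:runge} with $Q=Q_{n-1}$, $Q'=Q_n$ and $R=K-\sum_{i<n}\N_i$. If $K=0$ on $Q_1$, take $\N_1=0$. For $f\in Q_m$ we have $\sum_{n>m}|\N_n|(f)\le2^{-m}\eps$. So $\D=\sum_n\N_n$ has finite mass on $\F$, and it has the stated mass bound when $\N_1=0$. Letting $n\to\infty$ gives $\|K[f]-\D[f]\|\le\eps$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:holder}]
Rescale $E_1$ to $[0,1]$. Let $X=L^1[0,1]$, and let $W$ consist of integration against polynomials. Let $Q_n$ be the set of $f$ with $\|f\|_\infty\le n$ and with $|f(u)-f(u')|$ bounded by $\lambda|u-u'|$, by $n|u-u'|$, or by $n|u-u'|^{1/n}$, according to the case. These convex sets increase to $\F$. They are compact in the uniform norm by the Arzel\`a--Ascoli theorem, so the uniform and $L^1$ topologies agree on each of them. Apply Theorem~\ref{thm:exh}.
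\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
If closed bounded subsets of $\F$ are compact, apply Theorem~\ref{thm:exh} to the intersections of $\F$ with closed balls.

Suppose they are not all compact. By convexity, any bounded subset of $\F$ can be contracted by a homothety into any nonempty relatively open subset of $\F$. So no such open subset is totally bounded, and each contains an infinite sequence whose pairwise distances are bounded below. Fix one such sequence $(q_i)$, with pairwise distances at least $\delta>0$. Let $(O_j)$ be a countable base of nonempty open subsets of $\F$, and pick $o_j\in O_j$.

Choose $x_j\in\{q_i\}$ inductively so that the midpoints $(o_j+x_j)/2$ have pairwise distances at least $\delta/4$. This is possible because each earlier midpoint excludes at most one $q_i$. For each $j$, choose a separated sequence $(o_{j,n})_n$ in $O_j$ within $\delta/10$ of $o_j$. The points $z_{j,n}=(o_{j,n}+x_j)/2$ are distinct and form a closed discrete subset of $\F$. By Tietze's theorem there is a continuous $K:\F\to\R$ with $K[z_{j,n}]=n$.

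Let $\D$ be any real valued two layer machine on $\F$. Its mass is finite, and it is lower semicontinuous by Fatou's lemma. By Baire's theorem the mass is bounded on some $O_j$. Monotonicity gives $|g((s+t)/2)|\le|g(s)|+|g(t)|$. Hence
\[
|\D[z_{j,n}]|\le|\D|(o_{j,n})+|\D|(x_j),
\]
which is bounded in $n$. So $\D-K$ is unbounded.
\end{proof}

\subsection{Density under Vanishing Measurements}

\begin{proof}[Proof of Theorem~\ref{thm:null}]
For $f\in\F$ write $Tf=(\theta_i(f))_i\in c_0$. We first construct a continuous $F:c_0\to Y$ with
\begin{equation}\label{eq:ext}
\|F(z)-K[f]\|\le\eps\quad\text{whenever }f\in\F\text{ and }\|z-Tf\|_\infty\le1/3 .
\end{equation}
Take a locally finite partition of unity $(\phi_\alpha)$ on $c_0$ whose supports have diameter at most $1/3$. If the support of $\phi_\alpha$ contains a point within $1/3$ of $Tf_\alpha$ for some $f_\alpha\in\F$, fix such an $f_\alpha$ and put $y_\alpha=K[f_\alpha]$. Otherwise put $y_\alpha=0$. Let $F=\sum_\alpha\phi_\alpha y_\alpha$. If $\|z-Tf\|_\infty\le1/3$ and $\phi_\alpha(z)>0$, then $f_\alpha$ is defined and $\|Tf-Tf_\alpha\|_\infty\le1$. This proves \eqref{eq:ext}.

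Let $s(t)=\operatorname{sign}(t)(|t|-1/3)_+$, and define continuous maps on $\R^n$ by
\[
F_n(t_1,\dots,t_n)=F(s(t_1),\dots,s(t_n),0,0,\dots),\qquad R_1=F_1,\qquad R_n=F_n-F_{n-1}\quad(n\ge2).
\]
For $n\ge2$, the map $R_n$ vanishes on the compact convex set
\[
B_n=\{t\in\R^n:\|t\|_\infty\le n,\ |t_n|\le1/3\}.
\]
Exhaust $\R^n$ by $B_n$ followed by larger cubes. Theorem~\ref{thm:exh} gives a machine $\D_n$ on $\R^n$ with $\|\D_n-R_n\|\le2^{-n}\eps$ everywhere and, for $n\ge2$, with $|\D_n|\le2^{-n}\eps$ on $B_n$. Set
\[
\D[f]=\sum_n\D_n[\theta_1(f),\dots,\theta_n(f)] .
\]
Fix $f\in\F$. Since $\theta_i(f)\to0$, the point $(\theta_1(f),\dots,\theta_n(f))$ lies in $B_n$ for all large $n$. So $|\D|(f)<\infty$. The corresponding sum of the $R_n$ has finitely many nonzero terms and telescopes to $F(z)$, where $z=(s(\theta_i(f)))_i$. Thus $\|\D[f]-F(z)\|\le\eps$. As $\|z-Tf\|_\infty\le1/3$, the theorem follows from \eqref{eq:ext}.
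\end{proof}

\subsection{Two Layer Universality and Subspaces of $c_0$}

We now prove Theorem~\ref{thm:main}. Suppose that $T:X\to c_0$ is an isomorphic embedding and that $K$ is uniformly continuous. For any $\eps>0$, the coordinates of a sufficiently large multiple of $T$ satisfy the hypotheses of Theorem~\ref{thm:null}. This proves (c)$\Rightarrow$(a), and (a)$\Rightarrow$(b) is immediate.

For the rest of this subsection, let $g$ be continuous and nondecreasing, and assume (b). After rescaling the input, we have a real valued machine with
\begin{equation}\label{eq:bump}
|\D|(f)<\infty\quad\text{and}\quad|\D[f]-\min(1,2\|f\|)|\le1/8\qquad(\|f\|\le16).
\end{equation}
We shall use the theorem of \citet{rosenthal}: \emph{in a Banach space containing no isomorphic copy of $\ell^1$, every bounded sequence has a weakly Cauchy subsequence.}

\medskip\noindent\textbf{A measure on half spaces.} Let $\gamma$ be the Stieltjes measure of $g$, which has no atoms. On $\Omega=\{(v,\tau)\in E_2\times\R:\tau\ne b_v\}$ define
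\[
d\nu=|a_v|\,dv\,d\gamma(\tau),\qquad\xi=\frac{w_v}{\tau-b_v}\in X^*,\qquad\sigma=\operatorname{sign}(a_v)\operatorname{sign}(\tau-b_v).
\]
The measure $\nu$ is $\sigma$-finite. For $f\in X$ we regard $\xi f$ as a measurable function on $\Omega$. The function $\|\xi\|$ is finite everywhere, and it is measurable because $X$ is separable.

The inequality $\xi f>1$ says exactly that $\tau$ lies strictly between $b_v$ and $b_v+w_v(f)$. For $\|f\|\le16$ we therefore have
\[
\nu\{\xi f>1\}=\int|a_v|\,|g(w_v(f)+b_v)-g(b_v)|\,dv<\infty,\qquad\D[f]-\D[0]=\int_{\{\xi f>1\}}\sigma\,d\nu .
\]
Applying the first formula to $\pm16f/\|f\|$ gives
\begin{equation}\label{eq:finite}
\nu\{|\xi f|>\|f\|/16\}<\infty\qquad(f\in X).
\end{equation}
For $\|f\|\le16$, put $\Psi(f)=\psi(\xi f)\in L^1(\nu)$ and $U(f)=\int\sigma\Psi(f)\,d\nu$. Since $\psi(t)=\int_1^2\mathbf 1_{\{t>s\}}\,ds$, Fubini's theorem gives $U(f)=\int_1^2(\D[f/s]-\D[0])\,ds$. By \eqref{eq:bump},
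\begin{equation}\label{eq:U}
3/4\le U(f)\le5/4\qquad(1\le\|f\|\le16).
\end{equation}
As $0\le\Psi(f)\le\mathbf 1_{\{\xi f>1\}}$, it follows that
\begin{equation}\label{eq:lower}
\nu\{|\xi f|>1\}\ge3/4\qquad(\|f\|=1).
\end{equation}

The function $f\mapsto\nu\{|\xi f|>1\}$ is lower semicontinuous by Fatou's lemma, and it is finite for $\|f\|\le16$. By Baire's theorem it is bounded on some closed ball, with center $f_0$ and radius $\rho\in(0,1]$. If $|\xi f|>1$, then $|\xi(f_0+f)|>1$ or $|\xi(f_0-f)|>1$. Hence there is $M<\infty$ with
\begin{equation}\label{eq:M}
\nu\{|\xi f|>1\}\le M\qquad(\|f\|\le\rho).
\end{equation}

\medskip\noindent\textbf{Additivity along small steps.} Call a sequence $y=(y_n)$ in $X$ \emph{escaping} if $\|y_n\|\le\rho/2$ and $\xi y_n\to0$ in measure on every set of finite $\nu$-measure. The sets $V_n=\{|\xi y_n|>1/2\}$ then have $\nu(V_n)\le M$, and $\nu(V_n\cap A)\to0$ whenever $\nu(A)<\infty$. Fix a free ultrafilter $\U$ on $\mathbb N$ and define
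\[
p_y(f)=\lim_{n\to\U}\int_{V_n}\min(1,|\xi f|)\,d\nu .
\]
The function $p_y$ is subadditive on $X$. The two properties of $V_n$ also give the following, for finitely many $f_i\in X$ and convex weights $c_i$:
\begin{equation}\label{eq:avg}
\sum_ic_i|\xi f_i|\le\delta\ \text{ outside a set of finite measure}\quad\Longrightarrow\quad\sum_ic_i\,p_y(f_i)\le M\delta .
\end{equation}

\begin{lemma}[Splitting]\label{lem:split}
If $y$ is escaping, $\|f\|\le8$ and $0<t\le1$, then
\[
\lim_{n\to\U}\|\Psi(tf+ty_n)-\Psi(tf)-\Psi(ty_n)\|_{L^1(\nu)}\le2p_y(f).
\]
\end{lemma}

\begin{proof}
Both $|\Psi(tf+ty_n)-\Psi(ty_n)|$ and $\Psi(tf)$ are at most $\min(1,|\xi f|)$. So the integral over $V_n$ contributes at most $2p_y(f)$ in the limit. Off $V_n$ we have $\Psi(ty_n)=0$. There the other two terms vanish outside $A=\{|\xi f|>1/2\}$, which has finite measure by \eqref{eq:finite}. On $A$ their difference is at most $\min(1,|\xi y_n|)$, whose integral over $A$ tends to $0$.
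\end{proof}

\begin{lemma}[Short Walks]\label{lem:walk}
Let $y^1,\dots,y^{2k}$ be escaping sequences such that $p_{y^j}(y^i_n)\to0$ as $n\to\infty$ whenever $i<j$. Then there are a set $J$ of $k$ indices and, for each $j\in J$, a term $z_j$ of $y^j$, such that
\[
\Big\|\sum_{j\in J}z_j\Big\|<1\qquad\text{and}\qquad\sum_{j\in J}\|\Psi(\rho z_j)\|_{L^1(\nu)}\le M+1 .
\]
\end{lemma}

\begin{proof}
Let $\eta=1/(40k)$. We choose $z_1,\dots,z_{2k}$ in order, with $z_j$ a term of $y^j$, subject to two conditions.
\begin{enumerate}
\item[(1)] $p_{y^{j'}}(z_j)<\eta/(4k)$ for every $j'>j$.
\item[(2)] $\|\Psi(tf+tz_j)-\Psi(tf)-\Psi(tz_j)\|_{L^1(\nu)}<\eta$ for $t\in\{1,\rho\}$ and for every subset sum $f$ of $z_1,\dots,z_{j-1}$ with $\|f\|\le8$.
\end{enumerate}
The choice $z_j=y^j_n$ satisfies (1) for all large $n$. By subadditivity and the earlier instances of (1), each of the finitely many $f$ in (2) has $2p_{y^j}(f)<\eta$. By Lemma~\ref{lem:split}, condition (2) then holds for a set of $n$ belonging to $\U$. So the choice is possible.

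Write $z_I=\sum_{j\in I}z_j$. If $\|z_{I'}\|\le8$ for every initial segment $I'$ of $I$, then telescoping (2) gives
\begin{equation}\label{eq:add}
\Big\|\Psi(tz_I)-\sum_{j\in I}\Psi(tz_j)\Big\|_{L^1(\nu)}\le\frac1{20}\qquad(t\in\{1,\rho\}).
\end{equation}
Suppose that each of the halves $\{1,\dots,k\}$ and $\{k+1,\dots,2k\}$ has an initial segment whose sum has norm at least $1$. Let $I_1$ and $I_2$ be the shortest such segments. The steps have norm at most $1/2$, so $z_{I_1}$ and $z_{I_2}$ have norm in $[1,3/2]$. Every initial segment of $I_1\cup I_2$ then has a sum of norm at most $3$. Apply \eqref{eq:add} with $t=1$ to $I_1$, $I_2$ and their union. With \eqref{eq:U} this gives
\[
U(z_{I_1\cup I_2})\ge U(z_{I_1})+U(z_{I_2})-\frac3{20}\ge\frac{27}{20}>\frac54 .
\]
This is impossible, since \eqref{eq:bump} gives $U\le5/4$ on the whole ball of radius $16$.

Hence in one half, which we call $J$, all initial sums have norm less than $1$. In particular $\|\rho z_J\|\le\rho$, and $\|\Psi(\rho z_J)\|_{L^1(\nu)}\le M$ by \eqref{eq:M}. Since $\Psi\ge0$, the second conclusion follows from \eqref{eq:add} with $t=\rho$.
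\end{proof}

We apply this lemma first to blocks in a copy of $\ell^1$, and then to weakly null sequences.

\begin{lemma}\label{lem:l1}
$X$ contains no isomorphic copy of $\ell^1$.
\end{lemma}

\begin{proof}
Suppose that $\|e_i\|\le1$ and $\|\sum_it_ie_i\|\ge c\sum_i|t_i|$ for all finite sums, with $c>0$. Fix $k$ with $ck\rho/2\ge1$, and split $\mathbb N$ into infinite sets $N_1,\dots,N_{2k}$. Let $\mu$ be a finite measure with the same null sets as $\nu$. We construct escaping sequences in the order $y^{2k},y^{2k-1},\dots,y^1$.

Suppose that $y^{j'}$ is defined for all $j'>j$. Given $n$, choose $I\subset N_j$ with $n$ elements. Let $x=\frac{\rho}{2n}\sum_{i\in I}s_ie_i$, where the $s_i$ are independent uniform signs. Then $\|x\|\le\rho/2$, and at each point of $\Omega$ the Cauchy--Schwarz inequality gives
\[
\mathbb E|\xi x|\le n^{-1/2}\max_{i\in I}|\xi e_i| .
\]
The maximum is at most $\|\xi\|$ everywhere. By \eqref{eq:finite}, it is at most $1$ outside a set of finite measure. Using \eqref{eq:avg}, we obtain
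\[
\mathbb E\Big[\int\min(1,|\xi x|)\,d\mu+\sum_{j'>j}p_{y^{j'}}(x)\Big]\le\int\min(1,n^{-1/2}\|\xi\|)\,d\mu+2kMn^{-1/2}.
\]
The right side tends to $0$. Let $y^j_n$ be a value of $x$ for which the bracket is at most its mean. Then $\xi y_n^j\to0$ in $\mu$-measure, hence in $\nu$-measure on every set of finite $\nu$-measure. So $y^j$ is escaping, and $p_{y^{j'}}(y^j_n)\to0$ for all $j'>j$.

Lemma~\ref{lem:walk} now gives $k$ terms, from different sequences, whose sum has norm less than $1$. These terms involve disjoint sets of the $e_i$. So the sum has norm at least $ck\rho/2\ge1$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:weak}
If $y_n\to0$ weakly and $\|y_n\|\le\rho/2$, then $\nu\{|\xi y_n|\ge2/\rho\}\to0$.
\end{lemma}

\begin{proof}
Since $\xi y_n\to0$ pointwise, $y$ is escaping. We claim that $p_y(y_n)\to0$. Otherwise $p_y(y_n)\ge c>0$ for all $n$ in an infinite set $N$. The functions $\theta\mapsto|\theta(y_n)|$ are continuous on the weak$^*$ compact unit ball $B_{X^*}$. They are uniformly bounded and tend to $0$ pointwise, so they tend to $0$ weakly in $C(B_{X^*})$. Given $\delta>0$, Mazur's theorem yields finitely supported convex weights $(c_n)_{n\in N}$ with $\sum_nc_n|\theta(y_n)|\le\delta$ on $B_{X^*}$. Thus $\|\sum_n\pm c_ny_n\|\le\delta$ for each of the finitely many choices of signs. By \eqref{eq:finite},
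\[
\sum_nc_n|\xi y_n|=\max_\pm\Big|\xi\sum_n\pm c_ny_n\Big|\le\delta
\]
outside a set of finite measure. Then \eqref{eq:avg} gives $c\le M\delta$, which is false for small $\delta$. This proves the claim.

We may therefore apply Lemma~\ref{lem:walk} with every $y^j$ equal to $y$. It gives $k\inf_n\|\Psi(\rho y_n)\|_{L^1(\nu)}\le M+1$ for every $k$, so the infimum is $0$. The same holds for every subsequence of $y$, and hence $\|\Psi(\rho y_n)\|_{L^1(\nu)}\to0$. Finally, $\Psi(\rho y_n)=1$ where $\xi y_n\ge2/\rho$, and the same argument applies to $-y$.
\end{proof}

\medskip\noindent\textbf{The embedding.} Put $r=\rho^2/64$. The next lemma turns the preceding statements about sequences into uniform estimates.

\begin{lemma}[Uniform Estimates]\label{lem:uniform}
Let $\eta>0$.
\begin{enumerate}
\item[(i)] There is a set $A$ of finite measure with $\nu(\{|\xi e|>1/4\}\setminus A)\le\eta$ for all $e\in X$ with $\|e\|\le r$.
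\item[(ii)] If $F\subset X$ is a finite dimensional subspace, there is a set of finite measure outside which $|\xi f|\le\|f\|/8$ for all $f\in F$.
\item[(iii)] If $\nu(A)<\infty$, there is a closed subspace $X'$ of finite codimension with $\nu(A\cap\{|\xi y|>1/4\})\le\eta$ for all $y\in X'$ with $\|y\|\le6$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) If not, we can choose $e_1,e_2,\dots$ of norm at most $r$ with
\[
\nu\Big(\{|\xi e_n|>1/4\}\setminus\bigcup_{i<n}\{|\xi e_i|>1/8\}\Big)>\eta ,
\]
because the union has finite measure by \eqref{eq:finite}. Then $\nu\{|\xi(e_n-e_i)|>1/8\}>\eta$ for all $i<n$. By Lemma~\ref{lem:l1} and Rosenthal's theorem, some subsequence $(e_{n_m})$ is weakly Cauchy. The vectors $y_m=(16/\rho)(e_{n_{m+1}}-e_{n_m})$ are weakly null and have norm at most $\rho/2$. They satisfy $\nu\{|\xi y_m|>2/\rho\}>\eta$, contradicting Lemma~\ref{lem:weak}.

(ii) Apply \eqref{eq:finite} to a finite $1/2$-net of the unit sphere of $F$. Outside a set of finite measure we obtain $\|\xi|_F\|\le1/16+\|\xi|_F\|/2$, that is, $\|\xi|_F\|\le1/8$.

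(iii) Choose $A'\subset A$ on which $\|\xi\|$ is bounded, with $\nu(A\setminus A')\le\eta/2$. The operator $y\mapsto\xi y$ from $X$ to $L^2(A',\nu)$ is compact. Indeed, every bounded sequence has a weakly Cauchy subsequence, whose image converges by dominated convergence. A compact operator into a Hilbert space is within any $\delta>0$ of an operator of finite rank. Let $X'$ be the kernel of the latter. For $y\in X'$ with $\|y\|\le6$, Chebyshev's inequality gives $\nu(A'\cap\{|\xi y|>1/4\})\le(24\delta)^2$. This is at most $\eta/2$ for small $\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, (b)$\Rightarrow$(c)]
Let $F_1\subset F_2\subset\cdots$ be finite dimensional subspaces with dense union in $X$, and put $\eta_j=2^{-j-3}$. Parts (i) and (ii) of Lemma~\ref{lem:uniform} remain true when the exceptional set is enlarged. So we can choose sets $A_1\subset A_2\subset\cdots$ of finite measure, with union $\Omega$, such that $A_j$ satisfies (i) for $\eta_j$ and (ii) for $F_j$.

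For $j\ge0$, let $X_j$ be given by (iii) for $A_{j+1}$ and $\eta_j$. For $j\ge1$, take finitely many functionals in $B_{X^*}$ whose maximum modulus on each $f\in F_j$ is at least $\|f\|/2$, and intersect $X_j$ with their kernels. This ensures that
\begin{equation}\label{eq:angle}
\|f\|\le2\|f+y\|\qquad(f\in F_j,\ y\in X_j).
\end{equation}
We claim that
\begin{equation}\label{eq:norming}
\sup_{j\ge1}\operatorname{dist}(x,F_j+X_j)\ge r\|x\|\qquad(x\in X_0).
\end{equation}
Suppose that a unit vector $x\in X_0$ violates this. For every $j\ge1$, write $x=f_j+y_j+e_j$ with $f_j\in F_j$, $y_j\in X_j$ and $\|e_j\|<r$. Then $\|f_j+y_j\|\le2$, so \eqref{eq:angle} gives $\|f_j\|\le4$ and $\|y_j\|\le6$.

On $A_{j+1}\setminus A_j$ we have $|\xi f_j|\le1/2$. There, $|\xi x|>1$ forces $|\xi y_j|>1/4$ or $|\xi e_j|>1/4$, and this happens on a subset of measure at most $2\eta_j$. On $A_1$ we use that $x\in X_0$. Altogether,
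\[
\nu\{|\xi x|>1\}\le\eta_0+2\sum_{j\ge1}\eta_j=\frac38 .
\]
This contradicts \eqref{eq:lower} and proves \eqref{eq:norming}.

Each $F_j+X_j$ is closed and has finite codimension. So there is a finite set $\Theta_j\subset B_{X^*}$ of functionals vanishing on it, with
\[
\max_{\theta\in\Theta_j}|\theta(x)|\ge\tfrac12\operatorname{dist}(x,F_j+X_j)\qquad(x\in X).
\]
The left side is at most $\operatorname{dist}(x,F_j)$, which tends to $0$. Listing $\Theta_1,\Theta_2,\dots$ in order therefore defines a linear map $T:X\to c_0$ of norm at most $1$. By \eqref{eq:norming}, $\|Tx\|_\infty\ge r\|x\|/2$ on $X_0$. Since $X\cong X_0\oplus\R^d$ for some finite $d$, the space $X$ embeds in $c_0\oplus\R^d\cong c_0$.
\end{proof}

\subsection{Density of Three Layer Machines}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
A separable metric space is Lindel\"of. So there are points $f_j\in\F$ and radii $r_j>0$, for $j\ge1$, such that the open balls $B(f_j,r_j)$ cover $\F$ and $\|K[f]-K[f_j]\|\le\eps/2$ on $\F\cap B(f_j,2r_j)$. Put
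\[
P_0=1,\qquad P_j(f)=\prod_{i\le j}\psi\big(\|f-f_i\|/r_i\big).
\]
For each $f\in\F$ we have $P_j(f)=0$ for all large $j$. The functions $P_{j-1}-P_j$ are thus nonnegative and sum to $1$ on $\F$, and the $j$th vanishes outside $B(f_j,2r_j)$. Hence $K$ is within $\eps/2$ of
\[
K'=\sum_{j\ge1}(P_{j-1}-P_j)K[f_j]=\sum_{j\ge0}P_j\,d_j,\qquad d_0=K[f_1],\quad d_j=K[f_{j+1}]-K[f_j]\quad(j\ge1).
\]

Choose $w_1,w_2,\ldots\in X^*$ with $\|f\|=\sup_i|w_i(f)|$ on $X$. For $n\ge1$, define $P_{j,n}$ as $P_j$ with the norm replaced by $\max_{i\le n}|w_i(\cdot)|$, and put $P_{j,0}=0$. Then $P_{j,n}$ increases to $P_j$. Each difference $P_{j,n}-P_{j,n-1}$ is a continuous function of $w_1(f),\dots,w_n(f)$ with values in $[0,1]$. Enumerate these differences as $h_1,h_2,\dots$, and let $y_m$ be the vector $d_j$ belonging to $h_m$. For every $f\in\F$,
\[
K'[f]=\sum_mh_m(f)\,y_m,\qquad\sum_mh_m(f)\|y_m\|=\sum_jP_j(f)\|d_j\|<\infty .
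\]

Choose $\eta_m\in(0,1]$ with $\sum_m2\eta_m\|y_m\|\le\eps/2$. Apply Theorem~\ref{thm:exh} on the finite dimensional space through which $h_m$ factors. This gives a real valued two layer machine $S_m$ on $X$ with $|S_m-h_m|\le\eta_m$ everywhere. Let $G_m$ be given by Lemma~\ref{lem:ramp} with $L=2$ and accuracy $\eta_m$, and set
\[
\D[f]=\sum_mG_m(S_m[f])\,y_m .
\]
Since $h_m\ge0$, we have $|G_m(S_m[f])-h_m(f)|\le2\eta_m$. The absolute values of the terms of $G_m(S_m[f])$ add up to at most $h_m(f)+2\eta_m$. So the series, expanded into individual neurons, converges absolutely on $\F$. It is a three layer machine, and $\|\D-K'\|\le\eps/2$ on $\F$. Hence $\|\D-K\|\le\eps$ on $\F$.
\end{proof}

\end{document}
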